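\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NA}{N_{\rm A}}
\newcommand{\NS}{N_{\rm S}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Intrinsic-Dimension Rates for the Approximation\\ of Norms by Polyhedral Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

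\begin{abstract}
We study how many atoms a polyhedral regularizer needs in order to reproduce a norm on $\R^d$. Unser and Ducotterd showed that two dual architectures, an $\ell_1$ synthesis form and an $\ell_\infty$ analysis form, are universal with an error $O(n^{-2/(d-1)})$ for $n$ atoms. We extend their theorem so that the rate adapts to the covering dimension $s$ of the extreme points of the norm, or of the signals on which it is used. Up to logarithms, the error is $O(n^{-1/\nu})$ for an explicit exponent $\nu=\nu(s,d)$. If $s$ is an integer and $d-1=qs+p$ with $0\le p<s$, then $\nu=s-2^{-q}(s-p/2)$. For every $0<s<d-1$, this is polynomially better than both the original rate and the rate $n^{-1/s}$ of a net. We prove that the exponent is optimal for all $s$ and $d$ and for both architectures. More generally, we determine the worst-case dictionary size, up to logarithms, under an arbitrary bound on the covering numbers. No smoothness is assumed.
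\end{abstract}

\section{Introduction}
Variational methods recover a signal from linear measurements by minimizing the sum of a data term and a regularizer. When the regularizer is learned, one needs a parametric family that is rich enough to approximate every admissible candidate. Unser and Ducotterd \cite{UD} showed that convexity, symmetry, coercivity, and amplitude equivariance leave only the powers of norms. They then considered the two polyhedral architectures
\begin{equation}\label{eq:arch}
x\mapsto\|\F^\Tr x\|_{\infty}
\qquad\text{and}\qquad
x\mapsto\|x\|_{1,\V}=\min\{\|z\|_{1}:x=\V z\}.
\end{equation}
Their universality theorem states that either form approximates any norm on $\R^d$ with a relative error $\epsilon=O(n^{-2/(d-1)})$, where $n$ is twice the number of columns.

This exponent cannot be improved for the Euclidean norm. However, it ignores two common kinds of structure. The extreme points of an atomic norm often form a set of low dimension \cite{CRPW}. Likewise, the signals on which a regularizer has to be accurate may fill only a small part of the unit sphere. The available estimates fall into two groups.

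{\bf (i) Rates set by the ambient dimension}: The size $\epsilon^{-(d-1)/2}$ goes back to Dudley \cite{Dudley} and to Bronshteyn and Ivanov \cite{BI}. Barvinok \cite{Barvinok} and Nasz\'odi, Nazarov, and Ryabogin \cite{NNR} controlled the dependence on $d$, the latter with the bound $e^{O(d)}\epsilon^{-(d-1)/2}$. Other refinements adapt the constant to the curvature of a smooth body \cite{Gruber,Boroczky} or to the elongation of the body \cite{Bonnet}, or count the faces of all dimensions \cite{AAFM}. The exponent is the same in all these bounds.

{\bf (ii) Rates set by an intrinsic dimension}: If the relevant set is covered by $O(r^{-s})$ balls of radius $r$, then a net yields a dictionary of size $O(\epsilon^{-s})$. For atoms on a smooth closed manifold, Taylor's formula lowers the exponent to $s/2$, but this argument needs second derivatives. Schneider and Wieacker \cite{SW} initiated the comparison of approximation orders with fractal dimensions for nonsmooth bodies. The closest result to ours is planar. Berck, Bernig, and Vernicos \cite{BBV} bounded the volume entropy of a Hilbert geometry by $2/(3-s)$, where $s$ is the upper box dimension of the extreme points. Through a theorem of Vernicos \cite{Vernicos}, this gives the exponent $1/(3-s)$ for the number of vertices.

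For $d\ge3$, the best exponent that we know from these results under a dimension hypothesis alone is $\min\{s,(d-1)/2\}$. One is thus led to ask whether convexity and low dimension can be exploited together, and by how much. We answer this with two contributions.
\begin{enumerate}
\item A universality theorem for both forms in \eqref{eq:arch}, with an explicit exponent $\nu(s,d)$ that is strictly smaller than $\min\{s,(d-1)/2\}$ whenever $0<s<d-1$.
\item The construction of norms that attain this exponent, for every $s$ and $d$. The upper and lower bounds also match, up to logarithms, when the covering numbers do not follow a power law.
\end{enumerate}

Section \ref{sec:form} sets up the approximation problem. Section \ref{sec:main} contains the main result (Theorem \ref{thm:main}), its consequence for global approximation (Corollary \ref{cor:global}), and its extension to general covering bounds (Theorem \ref{thm:profile}). The geometric estimate behind the upper bounds is proved in Section \ref{sec:theory}, and the extremal norms are built in Section \ref{sec:extremal}. Two elementary computations are left to the appendices.

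\section{Problem Formulation}\label{sec:form}
Throughout, $d\ge2$ and $m=d-1$. The space $\X=(\R^d,\|\cdot\|_\X)$ has the unit ball $B_\X$ and the dual $\X'$. The symbols $c_d,C_d$ denote positive constants that depend only on $d$ and may change from line to line.

\subsection{Polyhedral Surrogates on a Class of Signals}
By homogeneity, a class of signals is represented by a nonempty subset $T$ of the unit sphere of $\X$.

\begin{definition}\label{def:N}
For $0<\epsilon\le1/2$, the analysis size $\NA(\X,T,\epsilon)$ is the least number of columns of a matrix $\F$ of rank $d$ such that
\begin{equation}\label{eq:A}
\|\F^\Tr x\|_\infty\le\|x\|_\X\quad(x\in\R^d),\qquad \|\F^\Tr x\|_\infty\ge1-\epsilon\quad(x\in T).
\end{equation}
The synthesis size $\NS(\X,T,\epsilon)$ is the least number of columns of a matrix $\V$ of rank $d$ such that
\begin{equation}\label{eq:S}
\|x\|_{1,\V}\ge\|x\|_\X\quad(x\in\R^d),\qquad \|x\|_{1,\V}\le\frac1{1-\epsilon}\quad(x\in T).
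\end{equation}
\end{definition}

The two global conditions say that the columns of $\F$ lie in $B_{\X'}$ and those of $\V$ in $B_\X$. When $T$ is the whole sphere, we recover the problem of \cite{UD}, up to a rescaling of the matrices and a factor of at most $2$ in $\epsilon$.

The definition has a direct meaning for reconstruction. Let $J(x)=\frac12\|y-\mathbf{H}x\|_2^2+\lambda\|x\|_\X$, and let $J_\V$ be the same cost with the regularizer $\|\cdot\|_{1,\V}$. Suppose that a minimizer $x^*$ of $J$ is a multiple of an element of $T$. Then \eqref{eq:S} shows that every minimizer $\hat x$ of $J_\V$ satisfies
\[
J(\hat x)\le J_\V(\hat x)\le J_\V(x^*)\le J(x^*)/(1-\epsilon).
\]

\subsection{Covering Profiles}
Let $\cov(T,r)$ be the least number of closed balls of $\X$ of radius $r$ that cover $T$.

\begin{definition}
A \emph{profile} is a nonincreasing function $\psi:(0,1]\to[1,\infty)$ with $\psi(1)=1$. The set $T$ \emph{has profile $\psi$ with constant $A\ge1$} if
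\[
\cov(T,r)\le A\psi(r)\qquad(0<r\le1).
\]
When $\psi(r)=r^{-s}$, we say that $T$ is \emph{$s$-dimensional} with constant $A$.
\end{definition}

Only an upper bound is imposed. Every subset of the unit sphere is $(d-1)$-dimensional with constant $C_d$. A Lipschitz image of $[0,1]^s$ is $s$-dimensional, and so is any bounded set whose upper box dimension is less than $s$.

\section{Universality with Optimal Rates}\label{sec:main}
\subsection{The Critical Exponent}
\begin{definition}\label{def:nu}
For $s>0$, let $\varphi_s$ be the continuous function on $[0,\infty)$ that is affine between consecutive integers and whose values at the integers $k$ satisfy
\begin{equation}\label{eq:rec}
\varphi_s(k)=\frac k2\quad(k\le s),\qquad \varphi_s(k)=\frac{s+\varphi_s(k-s)}2\quad(k>s).
\end{equation}
The \emph{critical exponent} is $\nu(s,d)=\varphi_s(d-1)$.
\end{definition}

For $s<1$, the second relation reads $(1+s)\varphi_s(k)=s+s\varphi_s(k-1)$, so that \eqref{eq:rec} determines $\varphi_s$ in all cases. Its solution gives
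\begin{equation}\label{eq:closed}
\nu(s,d)=
\begin{cases}
s-2^{-q}(s-p/2), & s\in\mathbb N,\ \ d-1=qs+p,\ \ 0\le p<s,\\[1mm]
s-s\left(\frac{s}{1+s}\right)^{d-1}, & 0<s\le1,\\[1mm]
(d-1+s)/4, & \lceil (d-1)/2\rceil\le s\le d-1.
\end{cases}
\end{equation}
We verify in Appendix B that
\begin{equation}\label{eq:strict}
\nu(s,d)<\min\{s,(d-1)/2\}\qquad(0<s<d-1).
\end{equation}
For instance, the values for $d=9$ are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\hline
$s$ & 1 & 2 & 3 & 4 & 6 & 8\\
\hline
Ambient exponent \cite{UD} & 4 & 4 & 4 & 4 & 4 & 4\\
Exponent of a net & 1 & 2 & 3 & 4 & 6 & 8\\
Critical exponent $\nu(s,9)$ & $255/256$ & $15/8$ & $5/2$ & 3 & $7/2$ & 4\\
\hline
\end{tabular}
\end{center}

\subsection{Universal Polyhedral Regularizers of Optimal Size}
\begin{theorem}[Universality at the intrinsic rate]\label{thm:main}
Let $0<s\le d-1$ and $\nu=\nu(s,d)$.
\begin{enumerate}
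\item Let $\|\cdot\|_\X$ be any norm on $\R^d$, and let $T$ be an $s$-dimensional subset of its unit sphere with constant $A$. For all $0<\epsilon\le1/2$,
\begin{equation}\label{eq:main}
\max\{\NA(\X,T,\epsilon),\NS(\X,T,\epsilon)\}\le C_d\,A\,\epsilon^{-\nu}\log^d(1/\epsilon).
\end{equation}
\item There is a norm on $\R^d$, independent of $\epsilon$, such that $T=\Ext B_\X$ is $s$-dimensional and both $\NA(\X,T,\epsilon)$ and $\NS(\X,T,\epsilon)$ equal $\epsilon^{-\nu+o(1)}$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

At $s=d-1$, we recover the exponent of \cite{UD}; in that case the logarithm is known to be unnecessary. For every smaller $s$, the gain is a power of $\epsilon$. Taking for $T$ a set of extreme points gives an approximation on all of $\R^d$.

\begin{corollary}[Global approximation]\label{cor:global}
Let $0<s\le d-1$. If $\Ext B_\X$ is $s$-dimensional, then, for all large $n$, there is a matrix $\V$ with at most $n$ columns such that
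\[
\forall x\in\R^d:\quad\|x\|_\X\le\|x\|_{1,\V}\le\frac{\|x\|_\X}{1-\epsilon},
\qquad \epsilon=O\Big(\big(n^{-1}\log^dn\big)^{1/\nu(s,d)}\Big).
\]
If $\Ext B_{\X'}$ is $s$-dimensional, then there is a matrix $\F$ with at most $n$ columns such that $(1-\epsilon)\|x\|_\X\le\|\F^\Tr x\|_\infty\le\|x\|_\X$ for all $x$, with the same bound on $\epsilon$. In neither statement can the exponent $1/\nu(s,d)$ be increased.
\end{corollary}

For example, an atomic norm on $\R^3$ whose atoms lie on a rectifiable curve is approximated at the rate $n^{-4/3}$, up to logarithms. Both earlier bounds give $n^{-1}$. The matrices can be taken irreducible in the sense of \cite{UD}, by deleting redundant columns.

We shall deduce these statements from a result that holds for every profile. For $b\in(0,1]^m$ and $0<\epsilon\le1$, let
\begin{equation}\label{eq:Lambda}
W_{b,\epsilon}(r)=\prod_{l=1}^m\min\Big\{\frac1{b_l},\,\max\Big\{1,\frac{rb_l}{\epsilon}\Big\}\Big\},
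\qquad
\Lambda_\psi(\epsilon)=\sup_{b\in(0,1]^m}\ \inf_{0<r\le1}\psi(r)W_{b,\epsilon}(r).
\end{equation}
In the proof, $b$ records the shape of the region in which an atom is active, and $W_{b,\epsilon}(r)$ bounds the number of atoms of that shape in a ball of radius $r$. It follows directly from \eqref{eq:Lambda} that
\begin{equation}\label{eq:doubling}
1\le\Lambda_\psi(\epsilon)\le\epsilon^{-m},\qquad
\Lambda_\psi(\epsilon)\le(\epsilon'/\epsilon)^m\Lambda_\psi(\epsilon')\quad(\epsilon\le\epsilon'\le1).
\end{equation}

\begin{theorem}[Dictionary size for an arbitrary profile]\label{thm:profile}
Let $\psi$ be a profile and $0<\epsilon\le1/2$.
\begin{enumerate}
\item For every norm on $\R^d$ and every subset $T$ of its unit sphere that has profile $\psi$ with constant $A$,
\[
\max\{\NA(\X,T,\epsilon),\NS(\X,T,\epsilon)\}\le C_d\,A\,\Lambda_\psi(\epsilon)\log^d(1/\epsilon).
\]
\item There is a norm on $\R^d$ such that $T=\Ext B_\X$ has profile $\psi$ with constant $C_d$ and
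\[
\min\{\NA(\X,T,\epsilon),\NS(\X,T,\epsilon)\}\ge c_d\,\Lambda_\psi(\epsilon).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma=\epsilon/(4d)$. We say that points $x_1,\dots,x_N$ are \emph{$\gamma$-exposed} if there are $y_1,\dots,y_N\in B_{\X'}$ such that
\begin{equation}\label{eq:exposed}
\ip{x_j}{y_j}\ge\ip{x_i}{y_j}+\gamma\qquad(i\ne j).
\end{equation}
By Theorem \ref{thm:packing} below and \eqref{eq:doubling}, a $\gamma$-exposed family in $T\cup(-T)$ has at most
\[
\alpha=C_dA\Lambda_\psi(\epsilon)\log^m(1/\epsilon)
\]
members. We also use the volumetric fact that every subset of the unit ball of a $d$-dimensional normed space contains a $\gamma$-net of itself with at most $(3/\gamma)^d$ points.

\emph{Item 1, analysis form.} Let $\{x_j\}\subset T$ be such a net, and choose $y_j\in B_{\X'}$ with $\ip{x_j}{y_j}=1$. Draw an arc $i\to j$ when $\ip{x_j}{y_i}>1-\gamma$. Every index has a loop, and a set of indices with no other arcs among them gives a $\gamma$-exposed family. Lemma \ref{lem:graph} therefore provides a set $S$ with
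\begin{equation}\label{eq:sizeS}
|S|\le1+2\alpha d\log(3/\gamma)
\end{equation}
from which every index receives an arc. Hence $\max_{i\in S}\ip{x}{y_i}\ge1-2\gamma$ for all $x\in T$. The vectors $y_i$, $i\in S$, together with a basis contained in $B_{\X'}$, are the columns of a matrix that satisfies \eqref{eq:A}.

\emph{Item 1, synthesis form.} Now let $\{y_j\}$ be a $\gamma$-net of the dual unit sphere, of size at most $(3/\gamma)^d$. Let $h(y)=\sup_{x\in T}|\ip xy|$, and choose $x_j\in T\cup(-T)$ with $\ip{x_j}{y_j}\ge h(y_j)-\gamma$. Draw an arc $i\to j$ when $\ip{x_i}{y_j}>\ip{x_j}{y_j}-\gamma$. Lemma \ref{lem:graph} again gives a set $S$ that satisfies \eqref{eq:sizeS} and from which every index receives an arc. For a dual unit vector $y$, take $y_j$ within distance $\gamma$ of $y$, and $i\in S$ with $i\to j$. Then
\[
h(y)\le h(y_j)+\gamma\le\ip{x_j}{y_j}+2\gamma\le\ip{x_i}{y_j}+3\gamma\le\ip{x_i}{y}+4\gamma.
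\]
This inequality between support functions implies that $T\subset\Conv\{x_i\}_{i\in S}+4\gamma B_\X$. Let the columns of $\V$ be the $x_i$, $i\in S$, and an Auerbach basis of $\X$. By \eqref{eq:auerbach}, $\|z\|_{1,\V}\le d$ for $z\in B_\X$. Thus $\|x\|_{1,\V}\le1+4d\gamma=1+\epsilon$ on $T$, which gives \eqref{eq:S}.

\emph{Item 2.} Let $K=24576\,m^2$. If $K\epsilon>1$, then $\Lambda_\psi(\epsilon)\le K^m$ and the $\ell_1$-norm will do. Otherwise, apply Proposition \ref{prop:extremal} with the single term $\gamma_1=K\epsilon$, for which $\epsilon_1=2\epsilon$. Both sizes are then at least $4^{-d}\Lambda_\psi(K\epsilon)\ge4^{-d}K^{-m}\Lambda_\psi(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\psi(r)=r^{-s}$, Proposition \ref{prop:exponent} gives $\Lambda_\psi(\epsilon)=\epsilon^{-\nu}$, so that Item 1 is a case of Theorem \ref{thm:profile}. For Item 2, apply Proposition \ref{prop:extremal} with $\gamma_j=2^{-j^2}$, $j\ge1$. If $\epsilon_{j+1}\le\epsilon<\epsilon_j$, then both sizes are at least $4^{-d}\gamma_j^{-\nu}$. Since $\log\gamma_j/\log\epsilon_{j+1}\to1$, they are at least $\epsilon^{-\nu+o(1)}$. Item 1 gives the matching upper bound.
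\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
The ball $B_\X$ is the convex hull of its extreme points. For $T=\Ext B_\X$, condition \eqref{eq:S} is therefore equivalent to the two-sided inequality on $\R^d$. The rate follows by inverting \eqref{eq:main}, and its optimality follows from Item 2 of Theorem \ref{thm:main}. The second statement is the first one applied to $\X'$, because the dual of $\|\cdot\|_{1,\F}$ is $\|\F^\Tr\cdot\|_\infty$.
\end{proof}

\section{Supporting Convex Geometry}\label{sec:theory}
\subsection{Notation and Classical Tools}
We write $|\cdot|$ for the Euclidean norm and $e_l$ for the canonical basis vectors. For $I\subset\{1,\dots,m\}$, the map $\pi_I$ extracts the coordinates in $I$. Empty products and zero-dimensional volumes equal $1$. Three standard facts will be used.

First, every $d$-dimensional normed space has an \emph{Auerbach basis}. This is a basis of unit vectors in whose coordinates
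\begin{equation}\label{eq:auerbach}
\|x\|_\infty\le\|x\|_\X\le\|x\|_1,\qquad\text{and hence}\qquad\|y\|_\infty\le\|y\|_{\X'}.
\end{equation}

Second, by \emph{John's theorem}, every convex body $C\subset\R^m$ satisfies $c+E\subset C\subset c+mE$ for some point $c$ and some ellipsoid $E$ centered at the origin.

Third, let $v_1,\dots,v_m$ be an orthonormal basis of $\R^m$ and $0\le k\le m$. There is a set $I$ of $k$ coordinates such that
\begin{equation}\label{eq:minor}
\big|\det[\pi_Iv_1\ \cdots\ \pi_Iv_k]\big|=\big|\det[\pi_{I^c}v_{k+1}\ \cdots\ \pi_{I^c}v_m]\big|\ge2^{-m/2}.
\end{equation}
Indeed, the squares of the minors on the left sum to $1$ by the Cauchy--Binet formula, and complementary minors of an orthogonal matrix have the same modulus.

\subsection{Counting Exposed Points}
The estimate below is the core of the upper bounds. It draws on two ideas from earlier work. One is the reciprocity between the size of a cap and that of its dual cap \cite{NNR,AAFM}. The other is the sorting of caps into dyadic volume classes \cite{AAFM}. Here we sort by all the semi-axes and carry out the packing in a space that mixes primal and dual coordinates, with a split that depends on the scale $r$. Families similar to \eqref{eq:exposed} are also used for polytopal approximation in \cite{Milo}.

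\begin{theorem}[Packing of exposed points]\label{thm:packing}
Let $0<\gamma\le1/2$, and let $x_1,\dots,x_N\in B_\X$ be $\gamma$-exposed in the sense of \eqref{eq:exposed}. If $\{x_j\}$ has profile $\psi$ with constant $A$, then
\[
N\le C_d\,A\,\Lambda_\psi(\gamma)\log^{m}(1/\gamma).
\]
\end{theorem}

\begin{proof}
We may assume that $N\ge2$, so that the $y_j$ are nonzero.

\emph{Step 1: Reduction to affine functions.} We work in Auerbach coordinates. Rescaling $y_j$ so that $\|y_j\|_\infty=1$ multiplies it by a factor of at least $1$, which preserves \eqref{eq:exposed}. At least $N/(2d)$ of the $y_j$ lie on one facet of the cube, and we keep only those indices. After a signed permutation of the coordinates, $y_j=(q_j,1)$ and $x_j=(p_j,t_j)$ with $p_j,q_j\in[-1,1]^m$. The functions $\ell_j(q)=\ip{p_j}{q}+t_j$ satisfy $\ell_j(q_j)\ge\ell_i(q_j)+\gamma$ for $i\neq j$. Define the convex cells
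\[
C_j=\{q\in[-2,2]^m:\ell_j(q)\ge\ell_i(q)\text{ for all }i\},\qquad C_j'=\tfrac12(q_j+C_j)\subset C_j.
\]
These cells remain fixed for the rest of the proof. By averaging,
\begin{equation}\label{eq:margin}
\ell_j\ge\ell_i+\gamma/2\quad\text{on }C_j'\qquad(i\ne j).
\end{equation}

\emph{Step 2: Shapes of the cells.} Since $|p_i-p_j|\le2\sqrt m$, the cell $C_j$ contains the Euclidean ball of radius $\gamma/(2\sqrt m)$ about $q_j$. Let $E_j$ be the ellipsoid that John's theorem associates with $C_j$. Denote its semi-axes by $\beta_{j,1}\le\dots\le\beta_{j,m}$ and its orthonormal principal directions by $v_{j,1},\dots,v_{j,m}$. Then $\gamma/(2m^{3/2})\le\beta_{j,l}\le2\sqrt m$. The \emph{shape} of $j$ is the nondecreasing vector $b$ of integer powers of $2$ defined by
\begin{equation}\label{eq:shape}
\sqrt m\,b_l<\beta_{j,l}\le2\sqrt m\,b_l.
\end{equation}
Its entries lie in $[\gamma/(4m^2),1]$, so there are at most $C_d\log^m(1/\gamma)$ shapes. We shall prove the following claim.

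\smallskip
\noindent\emph{Claim. For each shape $b$ and each axis-parallel cube $Q\subset\R^m$ of half-side $r\le1$, at most $C_dW_{b,\gamma}(r)$ indices of shape $b$ have $p_j\in Q$.}
\smallskip

By \eqref{eq:auerbach}, the points $p_j$ are covered by at most $A\psi(r)$ such cubes. The claim thus bounds the number of indices of shape $b$ by $C_dA\inf_r\psi(r)W_{b,\gamma}(r)\le C_dA\Lambda_\psi(\gamma)$. Summing over the shapes gives the theorem.

\emph{Step 3: Mixed primal-dual regions.} Fix $b$, $r$, and $Q$. Since $b$ is nondecreasing, there is $k\in\{0,\dots,m\}$ such that
\begin{equation}\label{eq:split}
W_{b,\gamma}(r)=\prod_{l\le k}\frac{r}{\min\{r,\gamma/b_l\}}\ \prod_{l>k}\frac1{b_l}.
\end{equation}
At the cost of a factor $2^m$, we only count the indices $j$ of the claim for which one fixed set $I$ satisfies \eqref{eq:minor} with the basis $(v_{j,l})_l$. For these indices, let
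\begin{align*}
U_j&=\Big\{\sum_{l\le k}w_lv_{j,l}:\ |w_l|\le\frac{\min\{r,\gamma/b_l\}}{32m^3}\Big\},\\
Z_j&=\pi_I(p_j+U_j)\times\pi_{I^c}(C_j')\ \subset\ \R^I\times\R^{I^c}.
\end{align*}
The set $C_j'$ contains a translate of $E_j/2$. Hence \eqref{eq:minor} and \eqref{eq:shape} give
\[
\vol_m(Z_j)\ge c_d\prod_{l\le k}\min\{r,\gamma/b_l\}\prod_{l>k}b_l.
\]
All the $Z_j$ lie in one box of volume $(4r)^k4^{m-k}$. In view of \eqref{eq:split}, the claim follows once we know that they are pairwise disjoint.

For $q,q'\in C_j$, we have $|\ip{v_{j,l}}{q-q'}|\le2m\beta_{j,l}\le4m^{3/2}b_l$. Therefore,
\begin{equation}\label{eq:osc}
|\ip{w}{q-q'}|\le\gamma/8\qquad(w\in U_j,\ \ q,q'\in C_j).
\end{equation}

\emph{Step 4: Disjointness.} Suppose that $(\xi,\eta)\in Z_i\cap Z_j$ with $i\ne j$. For $a\in\{i,j\}$, choose $w_a\in U_a$ and $z_a\in C_a'$ such that $\xi=\pi_I(p_a+w_a)$ and $\eta=\pi_{I^c}z_a$. For $t\in[0,1]$ and every index $a$ kept in Step 1, let
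\[
z(t)=(1-t)z_j+tz_i,\qquad g_a(t)=\ell_a(z(t))-\ip{\xi}{\pi_Iz(t)},\qquad G(t)=\max_ag_a(t).
\]
Each $g_a$ is affine, $G$ is convex, and $G(t)=g_a(t)$ exactly when $z(t)\in C_a$. The sets $\{G=g_j\}$ and $\{G=g_i\}$ are therefore intervals $[0,\lambda_j]$ and $[1-\lambda_i,1]$. By \eqref{eq:margin}, both have positive length and $g_j-g_i$ is strictly decreasing, so that $\lambda_j\le1-\lambda_i$. Exchanging $i$ and $j$ if necessary, we assume that $\lambda_j\le\lambda_i$.

The coordinates of $z(t)$ in $I^c$ are constant. Thus, for $a\in\{i,j\}$,
\[
g_a(t)-g_a(t')=-\ip{w_a}{z(t)-z(t')},
\]
and \eqref{eq:osc} yields
\begin{equation}\label{eq:flat}
|G(\lambda_j)-G(0)|\le\gamma/8,\qquad|G(1)-G(1-\lambda_i)|\le\gamma/8.
\end{equation}
Since $\lambda_j<1$, some index $a\ne j$ has $g_a(\lambda_j)=G(\lambda_j)$. By \eqref{eq:margin}, $g_a(0)\le G(0)-\gamma/2$. The first bound in \eqref{eq:flat} then shows that the slope of $g_a$ is at least $3\gamma/(8\lambda_j)$. This slope is a subgradient of $G$ at $\lambda_j$, so convexity gives
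\[
G(1)-G(1-\lambda_i)\ge\frac{3\gamma}{8\lambda_j}\,\lambda_i\ge\frac{3\gamma}8.
\]
This contradicts the second bound in \eqref{eq:flat} and completes the proof.
\end{proof}

\section{Extremal Norms}\label{sec:extremal}
The lower bounds come from an anisotropic version of the classical lifting of a grid to a paraboloid. The spacings in the different directions are chosen so that the grid obeys the prescribed profile.

\subsection{Anisotropic Grids}
\begin{lemma}\label{lem:grid}
Let $\psi$ be a profile and $0<\gamma\le1$. There are $a,b\in(0,1]^m$ with $a_lb_l=\gamma$ for all $l$, and a grid $\mathcal K=\prod_{l=1}^m\{0,\dots,n_l-1\}$, with the following properties.
\begin{enumerate}
\item The vectors $\xi(k)=(a_lk_l)_l$ and $\eta(k)=(b_lk_l)_l$ lie in $[0,1]^m$ for all $k\in\mathcal K$.
\item $|\mathcal K|\ge2^{-d}\Lambda_\psi(\gamma)$.
\item For $0<r\le1$, the grid splits into at most $2^m\psi(r)$ parts, within each of which $\|\xi(k)-\xi(k')\|_\infty\le r$.
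\end{enumerate}
\end{lemma}

\begin{proof}
Choose $b$ such that $\lambda=\inf_r\psi(r)W(r)\ge\Lambda_\psi(\gamma)/2$, where $W=W_{b,\gamma}$. Replacing $b_l$ by $\max\{b_l,\gamma\}$ does not change $W$, so we may assume that $b_l\ge\gamma$. Let $a_l=\gamma/b_l$. Then $W=\prod_lw_l$ with
\[
w_l(r)=\min\{1/b_l,\max\{1,r/a_l\}\}.
\]
The function $W$ is continuous, and $W(\gamma)=1\le\lambda\le W(1)$. Choose $R\in[\gamma,1]$ with $W(R)=\lambda$ and set $n_l=\lfloor w_l(R)\rfloor$. Items 1 and 2 follow from $w_l(R)/2\le n_l\le\min\{1/a_l,1/b_l\}$.

For $r\le R$, split the $l$th factor of $\mathcal K$ into runs of $\lceil w_l(r)\rceil$ consecutive integers, the last one possibly shorter. On a run, $\xi_l$ is constant if $w_l(r)=1$, and otherwise varies by less than $a_lw_l(r)\le r$. There are at most $2w_l(R)/w_l(r)$ runs. The product partition thus has at most $2^m\lambda/W(r)\le2^m\psi(r)$ parts. For $r=R$ it has a single part, which also serves for $r>R$.
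\end{proof}

\subsection{Assembling the Unit Ball}
\begin{proposition}\label{prop:extremal}
Let $\psi$ be a profile, let $\gamma_1,\gamma_2,\dots$ be a finite or infinite sequence in $(0,1]$, and let $\epsilon_j=16^{-j}\gamma_j/(768m^2)$. There is a norm on $\R^d$ such that $T=\Ext B_\X$ has the following properties.
\begin{enumerate}
\item If $\epsilon<\epsilon_j$, then $\NA(\X,T,\epsilon)$ and $\NS(\X,T,\epsilon)$ are at least $4^{-d}\Lambda_\psi(\gamma_j)$.
\item If the sequence has one term, then $T$ has profile $\psi$ with constant $C_d$.
\item If $\psi(r)=r^{-s}$ with $s>0$, then $T$ is $s$-dimensional.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $\mathcal K_j$ be the grid of Lemma \ref{lem:grid} for $\gamma_j$. Set $c_j=4^{-j}e_1\in\R^m$ and $\sigma_j=4^{-j}/(8m)$, so that $\epsilon_j=\sigma_j^2\gamma_j/12$. For $k\in\mathcal K_j$, with $\xi=\xi(k)$ and $\eta=\eta(k)$, define
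\begin{gather*}
p=c_j+\sigma_j\xi,\qquad q=c_j+\sigma_j\eta,\qquad
h=\tfrac12|c_j|^2+\sigma_j\ip{c_j}{\xi}+\tfrac12\sigma_j^2\gamma_j|k|^2,\\
x_{j,k}=(p,\,2-h),\qquad y_{j,k}=(q,\,1).
\end{gather*}
We call $\{x_{j,k}\}_{k\in\mathcal K_j}$ the $j$th block. The vectors $p$ and $q$ have nonnegative entries, and $\gamma_j|k|^2=\ip\xi\eta\le m$. It follows that
\begin{equation}\label{eq:bounds}
\|p\|_1,\ \|q\|_1\le\tfrac98\,4^{-j}<\tfrac13,\qquad0\le h\le16^{-j}.
\end{equation}
Let $\mathcal G$ consist of all the blocks and of the points $e_1,\dots,e_m,2e_d$. This set is compact by \eqref{eq:bounds}. We take $B_\X=\Conv(\pm\mathcal G)$. Then $T\subset\pm\mathcal G$ and $\|\cdot\|_\X\le\|\cdot\|_1$.

\emph{Exposing functionals.} Fix $x=x_{j,k}$ and $y=y_{j,k}$. Let $x'=(p',2-h')$ be a different point of some block $j'$. We allow $x'=2e_d$, which we treat as the block $j'=\infty$ with $p'=0$, $h'=0$, and $\sigma_\infty=0$. We have
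\[
\ip{x-x'}{y}=h'-h-\ip{q}{p'-p}.
\]
If $x'=x_{j,k'}$, this equals $\sigma_j^2\gamma_j|k-k'|^2/2\ge6\epsilon_j$.

If $j'\ne j$, let $\sigma=\max\{\sigma_j,\sigma_{j'}\}$. The numbers $h-|p|^2/2$ and $h'-|p'|^2/2$ have modulus at most $m\sigma^2/2$, and $|p-q|^2\le m\sigma^2$. A comparison of first coordinates gives $|p'-p|\ge\frac12\,4^{-\min\{j,j'\}}=4m\sigma$. Therefore,
\[
\ip{x-x'}{y}\ge\tfrac12|p'-p|^2+\ip{p-q}{p'-p}-m\sigma^2
\ge\tfrac14|p'-p|^2-2m\sigma^2\ge2\sigma^2\ge6\epsilon_j.
\]
By \eqref{eq:bounds}, $\ip xy$ and $\ip{x'}y$ lie in $[3/2,3]$, while $|\ip{e_l}y|\le1/3$ for $l\le m$. The functional $f_x=y/\ip xy$ thus satisfies
\begin{equation}\label{eq:expose}
\ip{x}{f_x}=1,\qquad|\ip{g}{f_x}|\le1-2\epsilon_j\quad(g\in\mathcal G\setminus\{x\}).
\end{equation}
In particular, every block is contained in $T$.

\emph{Item 1, synthesis form.} Suppose that $\V$ satisfies \eqref{eq:S} with $\epsilon<\epsilon_j$. For each column $v$, fix a finite representation $v=\sum_{g\in\mathcal G}\lambda_gg$ with $\sum_g|\lambda_g|\le1$. Let $x$ belong to the $j$th block. Since $\|x\|_{1,\V}\le1/(1-\epsilon)$ and $\ip x{f_x}=1$, some column $v$ has $|\ip v{f_x}|\ge1-\epsilon$. By \eqref{eq:expose},
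\[
1-\epsilon\le1-2\epsilon_j(1-|\lambda_x|),
\]
so that $|\lambda_x|>1/2$. A column has at most one such coefficient. Hence $\V$ has at least $|\mathcal K_j|$ columns.

\emph{Item 1, analysis form.} Suppose that $\F$ satisfies \eqref{eq:A} with $\epsilon<\epsilon_j$. Say that a column $f$ \emph{serves} $k\in\mathcal K_j$ if $|\ip{x_{j,k}}f|\ge1-\epsilon$. Every $k$ is served by some column. Since $f\in B_{\X'}$, we have $\|f\|_\infty\le1$, so the first $m$ coordinates contribute less than $1/3$ in modulus to $\ip{x_{j,k}}f$. If $f$ serves $k$, it follows that $|f_d|\ge1/6$ and that $\ip{x_{j,k}}f$ has the sign of $f_d$. After a change of sign, we assume that $f_d\ge1/6$.

The function $\phi(k)=\ip{x_{j,k}}f$ is at most $1$ on $\mathcal K_j$. It equals an affine function of $k$ minus $f_d\sigma_j^2\gamma_j|k|^2/2$. If $f$ served two points $k,k'$ with $k_l-k'_l\ge2$, then $k-e_l$ and $k'+e_l$ would lie in $\mathcal K_j$, and
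\[
\phi(k-e_l)+\phi(k'+e_l)\ge\phi(k)+\phi(k')+f_d\sigma_j^2\gamma_j\ge2-2\epsilon+2\epsilon_j>2,
\]
which is impossible. Thus a column serves at most $2^m$ points, and $\F$ has at least $2^{-m}|\mathcal K_j|\ge4^{-d}\Lambda_\psi(\gamma_j)$ columns.

\emph{Items 2 and 3.} Within the $j$th block, $\gamma_j|k_l^2-k_l'^2|/2\le|\xi_l(k)-\xi_l(k')|$ because $b_l(k_l+k_l')\le2$. Hence
\[
\|x_{j,k}-x_{j,k'}\|_1\le2\sigma_j\|\xi(k)-\xi(k')\|_1\le4^{-j}\|\xi(k)-\xi(k')\|_\infty.
\]
By Lemma \ref{lem:grid}, this block is covered by at most $2^m\psi(\rho)$ balls of radius $4^{-j}\rho$, for every $\rho\le1$. With one block, we get $\cov(T,r)\le2(2^m\psi(r)+d)$, which is Item 2.

Finally, let $\psi(r)=r^{-s}$. By \eqref{eq:bounds}, all the blocks with $2\cdot4^{-j}\le r$ lie in the ball of radius $r$ about $2e_d$. For the others, we take $\rho=4^jr/2$ and obtain
\[
\cov(T,r)\le2d+2^{m+1}r^{-s}\sum_{j\ge1}(2\cdot4^{-j})^s.
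\]
The series converges, which proves Item 3.
\end{proof}

\subsection{Discussion}
Theorem \ref{thm:main} describes how the intrinsic and ambient dimensions interact. For an integer $s$, every $s$ additional ambient dimensions halve the gap $s-\nu(s,d)$. When $s=(d-1)/2$ is an integer, the two earlier exponents coincide, and the true exponent is three quarters of their common value. When $d$ is much larger than $s$, a net is close to optimal. In particular, the rate $n^{-2/s}$ of smooth manifolds of atoms does not follow from their dimension alone. The extremal sets above are countable, so the covering dimension cannot be replaced by the Hausdorff dimension either.

Two limitations remain. We have not determined the correct power of the logarithm, and we have not optimized the dependence of the constants on $d$. It would also be useful to know the sharp rate for atoms on manifolds whose regularity lies between Lipschitz and $C^2$.

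\appendix
\section*{Appendix A: From Packing to Covering}
\stepcounter{section}
The next lemma is the standard greedy covering argument \cite{Lovasz}. It uses Tur\'an's theorem in the following form: a graph with $n$ vertices and average degree $D$ has an independent set of size at least $n/(D+1)$.

\begin{lemma}\label{lem:graph}
Consider a directed graph on $n$ vertices with a loop at every vertex. Suppose that every set of vertices that spans no other arcs has at most $\alpha$ elements. Then there is a set of at most $1+2\alpha\log n$ vertices from which every vertex receives an arc.
\end{lemma}

\begin{proof}
Let $U$ be a nonempty set of vertices. By Tur\'an's theorem, the underlying simple graph on $U$ has average degree at least $|U|/\alpha-1$. Counting its loop, some vertex therefore sends arcs to at least $1+(|U|/\alpha-1)/2\ge|U|/(2\alpha)$ elements of $U$. We select such a vertex repeatedly, with $U$ the set of vertices not yet reached. After $k$ selections, $|U|\le ne^{-k/(2\alpha)}$, which is less than $1$ once $k>2\alpha\log n$.
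\end{proof}

\section*{Appendix B: Evaluation of the Critical Exponent}
\stepcounter{section}
Let $L=s-\varphi_s$. At the integers, \eqref{eq:rec} becomes
\begin{equation}\label{eq:L}
L(k)=s-k/2\quad(k\le s),\qquad2L(k)=L(k-s)\quad(k>s).
\end{equation}
For $s\le1$, this gives $L(k)=s\,(s/(1+s))^k$. For an integer $s$ and $0\le p<s$, it gives $L(qs+p)=2^{-q}(s-p/2)$. If $0\le m-s\le\lfloor s\rfloor$, it gives $2L(m)=s-(m-s)/2$. These are the three cases of \eqref{eq:closed}.

The function $L$ is positive by induction. Moreover, its decrements $D_k=L(k-1)-L(k)$ satisfy
\begin{equation}\label{eq:decr}
D_k=\tfrac12\quad(k\le s),\qquad0<D_k<\tfrac12\quad(k>s).
\end{equation}
For $s<1$, this is clear from the explicit formula. For $s\ge1$ and $k=\lfloor s\rfloor+1$, we find that $D_k=(s-k+2)/4\in[1/4,1/2)$. For larger $k$, it follows by induction from $2D_k=L(k-1-s)-L(k-s)$. Thus $L(m)>\max\{0,s-m/2\}$ when $s<m$, which is \eqref{eq:strict}.

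\begin{proposition}\label{prop:exponent}
If $\psi(r)=r^{-s}$ and $0<\epsilon<1$, then $\Lambda_\psi(\epsilon)=\epsilon^{-\nu(s,d)}$.
\end{proposition}

\begin{proof}
In \eqref{eq:Lambda}, we may restrict $b_l$ and $r$ to $[\epsilon,1]$. Write $b_l=\epsilon^{u_l}$ and $r=\epsilon^{1-\tau}$. The $l$th factor of $W_{b,\epsilon}(r)$ is then $1/\epsilon$ raised to the power
\[
\min\{u_l,(\tau-u_l)_+\}=\min\{\tau,2u_l\}-\min\{\tau,u_l\}.
\]
Let $G_u(\tau)$ be the sum of these powers over $l$. Then $\Lambda_\psi(\epsilon)=\epsilon^{-(s-\Delta)}$, where
\[
\Delta=\min_{u\in[0,1]^m}\Delta(u),\qquad\Delta(u)=\max_{0\le\tau\le1}\big(s\tau-G_u(\tau)\big).
\]
We must show that $\Delta=L(m)$. Replacing an entry $u_l>1/2$ by $1/2$ does not decrease $G_u$ on $[0,1]$, so we may assume that $1/2\ge u_1\ge\dots\ge u_m\ge0$.

For $\delta\in\R$, let $P$ be the function on $[0,m]$ that is affine between consecutive integers and has $P(k)=\delta+\sum_{l>k}u_l$. It is convex with slopes in $[-1/2,0]$, and every such function with integer breakpoints arises from a pair $(u,\delta)$. For $\tau\ge0$, let
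\[
M(\tau)=\min_{0\le x\le m}\big(P(x)+x\tau\big)=\delta+\sum_l\min\{\tau,u_l\}.
\]
Then $\delta+G_u(\tau)=2M(\tau/2)-M(\tau)$. Consequently, $\Delta(u)\le\delta$ if and only if
\begin{equation}\label{eq:M}
2M(\tau/2)\ge M(\tau)+s\tau\qquad(0\le\tau\le1).
\end{equation}

\emph{Proof that $\Delta\ge L(m)$.} Fix $u$ and take $\delta=\Delta(u)$. We have $P(0)\ge\delta+G_u(1)\ge s$, so that $P(k)\ge s-k/2$ for all $k$. For an integer $k\in(s,m]$, choose $\tau\in[0,1/2]$ such that $-\tau$ is a subgradient of $P$ at $k-s$. By \eqref{eq:M},
\[
2P(k)+k\tau\ge2M(\tau/2)\ge M(\tau)+s\tau=P(k-s)+k\tau.
\]
Hence $2P(k)\ge P(k-s)$. For $s<1$, this reads $(1+s)P(k)\ge sP(k-1)$. In all cases, induction and \eqref{eq:L} give $P(k)\ge L(k)$ for $k\le m$. In particular, $\Delta(u)=P(m)\ge L(m)$.

\emph{Proof that $\Delta\le L(m)$.} Let $P$ be the greatest convex minorant of $L$ on $[0,m]$. By \eqref{eq:decr}, it arises from a pair $(u,\delta)$ with $\delta=L(m)$. Moreover, $M(\tau)=\min_{0\le x\le m}(L(x)+x\tau)$, and the minimum is attained at an integer. Let $\tau\in[0,1]$. For an integer $k\in(s,m]$,
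\[
2L(k)+k\tau=L(k-s)+(k-s)\tau+s\tau\ge M(\tau)+s\tau.
\]
For an integer $k\le s$, we use $M(\tau)\le L(0)=s$ to get
\[
2L(k)+k\tau=2s-k(1-\tau)\ge s+s\tau\ge M(\tau)+s\tau.
\]
Minimizing over $k$ gives \eqref{eq:M}. Thus $\Delta\le\Delta(u)\le L(m)$.
\end{proof}

\end{document}
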